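# A Short Proof of Identifiability for Blind Calibration With Known Signal Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhong and Tay stated that a sensor's gain and offset are identifiable if, for three consecutive samples, it observes one signal that follows known dynamics with additive noise of positive definite covariance. Their proof uses two steps of a linearized Kalman recursion. We give a short proof that uses a single sample, involves no linearization, and allows any measurable dynamics. The noises are independent, and identifiability has its usual meaning: with the rest of the model held fixed, different parameters give different observation distributions. We also examine the stronger property in which only the mean of the initial state is held fixed. This property holds for affine dynamics, by a one-line identity, and fails for a nonlinear example.**

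***Index Terms*—Blind calibration, sensor network, identifiability, characteristic function**

## I. INTRODUCTION

A sensor reading can be converted into a physical quantity only when the sensor's gain and offset are known. Blind calibration seeks these parameters without access to the signal being measured. Since a change of gain or offset can be absorbed into the signal, some prior knowledge of the signal is needed.

In [1], the signals are restricted to a known subspace. In [2], a subspace is learned during an initial period and then used to estimate sensor drifts. The paper [3], which extends the linear analysis of [4], assumes instead that the signal dynamics are known. Its main theoretical result [3, Proposition 1] is that the gain and offset are identifiable when the sensor stays with one signal for three consecutive samples.

The proof in [3] is the only one we know of for this statement. It writes out the covariance of the linear least squares predictor at two successive times, passes from one to the other by a Riccati update, and compares the resulting matrix expressions. These formulas are exact for affine dynamics. For nonlinear dynamics, they are the approximations of the extended Kalman filter.

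In this paper, we avoid filtering altogether. We obtain the following results:

- We prove [3, Proposition 1] from the distribution of one observation. The proof needs no derivatives of the dynamics, no matrix inverses, and no moments of the signal.
- For affine dynamics, where the calculation in [3] is exact, we replace that calculation by one identity. It uses two consecutive samples, the noise covariances, and the mean of the initial state.
- For nonlinear dynamics, we show by example that the initial mean cannot replace the initial distribution, as the offset may be lost. Two consecutive samples still determine the gain if the observation noise has a known characteristic function without zeros.

The tools are classical. The rescaling step in our main proof is the uniqueness argument from Khinchin's convergence of types theorem [5]. Cancelling the characteristic function of the noise near the origin is a standard device in deconvolution; see, for example, [6]. In [7], moment matching is used to learn an observation function from a state process with known distribution. Eliminating a linear state by differencing observations is the idea behind the measurement difference method [8]. Our contribution is to apply these ideas to the model of [3].

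Section II gives the model and the main proof. Section III treats an unknown initial distribution, and Section IV concludes.

*Notations.* Vectors lie in $\mathbb R^d$ and are written in boldface, as are matrices. The characteristic function of a random vector $\mathbf x$ is $\varphi_{\mathbf x}(\mathbf u)=\mathbb E\,e^{i\mathbf u^T\mathbf x}$. It is continuous, equals 1 at the origin, and has modulus at most 1. Equality in distribution is denoted by $\overset{d}{=}$.

## II. PROBLEM FORMULATION AND IDENTIFIABILITY

This section recalls the model of [3] and proves that its calibration parameters are identifiable.

At time $t\ge1$, sensor $n$ monitors the signal with index $s_n(t)$ and reports

$$\mathbf y_n(t)=\alpha_n\boldsymbol\theta_{s_n(t)}(t)+\boldsymbol\beta_n+\mathbf w_n(t),\tag{1}$$

where $\alpha_n>0$ is its gain and $\boldsymbol\beta_n$ is its offset. Signal $k$ evolves as

$$\boldsymbol\theta_k(t)=f_k(\boldsymbol\theta_k(t-1))+\boldsymbol\epsilon_k(t),\tag{2}$$

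where $f_k$ is a known measurable function and $\boldsymbol\theta_k(0)$ has mean $\mathbf M_k(0)$. The noises $\mathbf w_n(t)$ and $\boldsymbol\epsilon_k(t)$ have zero mean and covariances $\mathbf R_n(t)$ and $\mathbf Q_k(t)$, with $\mathbf Q_k(t)$ positive definite. They need not be Gaussian. For each $n$ and $k$, the initial state $\boldsymbol\theta_k(0)$ and all the noises $\boldsymbol\epsilon_k(t)$, $\mathbf w_n(t)$ are mutually independent. This usual convention is implicit in [3, Section II] and is part of the generative model in [3, Section III].

The paper [3] does not define identifiability formally, so we use the standard definition. The pair $(\alpha_n,\boldsymbol\beta_n)$ is *identifiable* if any two different values of it, with the rest of the model unchanged, give different distributions of the observations. The values taken by the signals are never observed.

**Proposition 1.** *Suppose (1) and (2) hold, and $s_n(t)=k$ for some $t\ge1$ and $k\ge 1$. Then $(\alpha_n,\boldsymbol\beta_n)$ is identifiable from the distribution of $\mathbf y_n(t)$ alone.*

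*Proof:* Write $\boldsymbol\theta,\boldsymbol\epsilon,\mathbf w,\mathbf Q$ for $\boldsymbol\theta_k(t),\boldsymbol\epsilon_k(t),\mathbf w_n(t),\mathbf Q_k(t)$. By (2) and independence, for all small $\mathbf u\ne\mathbf 0$,

$$|\varphi_{\boldsymbol\theta}(\mathbf u)|\le|\varphi_{\boldsymbol\epsilon}(\mathbf u)|=1-\tfrac12\mathbf u^T\mathbf Q\mathbf u+o(\|\mathbf u\|^2)<1.\tag{3}$$

Suppose $(\alpha,\boldsymbol\beta)$ and $(\alpha',\boldsymbol\beta')$ give the same distribution of $\mathbf y_n(t)$, and order them so that $r=\alpha'/\alpha\le1$. Take characteristic functions in (1). On a ball $B$ about the origin, $\varphi_{\mathbf w}$ is nonzero and cancels, leaving

$$e^{i\mathbf u^T\boldsymbol\beta}\varphi_{\boldsymbol\theta}(\alpha\mathbf u)=e^{i\mathbf u^T\boldsymbol\beta'}\varphi_{\boldsymbol\theta}(r\alpha\mathbf u),\qquad\mathbf u\in B.\tag{4}$$

If $r<1$, taking moduli and iterating gives $|\varphi_{\boldsymbol\theta}(\alpha\mathbf u)|=|\varphi_{\boldsymbol\theta}(r^m\alpha\mathbf u)|\to1$ as $m\to\infty$ for every $\mathbf u\in B$, contradicting (3). Hence $\alpha'=\alpha$. Now $\varphi_{\boldsymbol\theta}(\alpha\mathbf u)$ also cancels in (4) near the origin, so $e^{i\mathbf u^T(\boldsymbol\beta-\boldsymbol\beta')}=1$ there. Differentiating at $\mathbf u=\mathbf 0$ gives $\boldsymbol\beta'=\boldsymbol\beta$. ∎

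The hypothesis of [3, Proposition 1] is that $s_n(t-1)=s_n(t)=s_n(t+1)=k$ for some $t\ge1$ and $k\ge1$. Proposition 1 uses only $s_n(t)=k$, and therefore contains that result.

Characteristic functions are used because the assumptions do not guarantee that the signal has finite variance. When it does, the parameters can be read off as

$$\alpha_n^2=\frac{\operatorname{tr}\operatorname{Cov}\mathbf y_n(t)-\operatorname{tr}\mathbf R_n(t)}{\operatorname{tr}\operatorname{Cov}\boldsymbol\theta_k(t)},\qquad\boldsymbol\beta_n=\mathbb E\,\mathbf y_n(t)-\alpha_n\mathbb E\,\boldsymbol\theta_k(t),$$

where the denominator is at least $\operatorname{tr}\mathbf Q_k(t)>0$. These formulas need the noise terms only to be uncorrelated with the terms they are added to.

The proof also covers hidden random indices, as in [3, Section III]. Let $s_n(t)$ be independent of the signals and noises, with fixed probabilities $p_k$, and put $\boldsymbol\theta=\boldsymbol\theta_{s_n(t)}(t)$. Then $\varphi_{\boldsymbol\theta}=\sum_kp_k\varphi_{\boldsymbol\theta_k(t)}$. Applying (3) to any one term with $p_k>0$ gives $|\varphi_{\boldsymbol\theta}(\mathbf u)|<1$ for small $\mathbf u\neq\mathbf 0$, and the rest of the proof is unchanged.

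## III. UNKNOWN INITIAL DISTRIBUTION

The distribution of the initial state is specified in [3, Section III], but only its mean appears in [3, Section II]. One may therefore ask for a stronger property, in which the two models being compared may have different initial distributions with the same mean. In this section, we prove this property for affine dynamics and show that it is false in general. None of this is needed for Proposition 1. As in the proof in [3], the two models share the signal index $k$, and we drop the subscripts $n$ and $k$.

### A. Affine dynamics

We allow time-varying coefficients, so that the result includes any linearization of (2) along a given trajectory. Let

$$\boldsymbol\theta(j)=\mathbf A(j)\boldsymbol\theta(j-1)+\mathbf b(j)+\boldsymbol\epsilon(j),\tag{5}$$

with known $\mathbf A(j)$ and $\mathbf b(j)$. The mean $\mathbf m(j)=\mathbb E\,\boldsymbol\theta(j)$ is then known, since $\mathbf m(0)=\mathbf M(0)$ and $\mathbf m(j)=\mathbf A(j)\mathbf m(j-1)+\mathbf b(j)$.

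**Proposition 2.** *Suppose (1) and (5) hold, and $s(t)=s(t+1)=k$ for some $t\ge1$. Let $\mathbf A=\mathbf A(t+1)$. Then*

$$\alpha^2\mathbf Q(t+1)=\operatorname{Cov}\big(\mathbf y(t+1)-\mathbf A\mathbf y(t)\big)-\mathbf R(t+1)-\mathbf A\mathbf R(t)\mathbf A^T$$

*and $\boldsymbol\beta=\mathbb E\,\mathbf y(t)-\alpha\mathbf m(t)$. Thus $(\alpha,\boldsymbol\beta)$ is identifiable even if the initial state is specified only by its mean, and the zero-mean noises only by their covariances.*

*Proof:* From (1) and (5),

$$\mathbf y(t+1)-\mathbf A\mathbf y(t)=\alpha\boldsymbol\epsilon(t+1)+\mathbf w(t+1)-\mathbf A\mathbf w(t)+\text{constant}.$$

Taking covariances gives the first formula, which determines $\alpha>0$ because $\mathbf Q(t+1)\ne\mathbf 0$. Taking means in (1) gives the second. ∎

### B. Nonlinear dynamics

The stronger property fails for one of the functions used in the simulations of [3, Section VI-A], with any choice of noise distributions.

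**Example 1.** Let $d=1$, $f(x)=x+5\sin x$ and $M=3\pi/2$. Note that $f(x+2\pi)=f(x)+2\pi$ for all $x$. Since

$$f(0)=0<f(M)+2\pi=\tfrac{7\pi}{2}-5<\tfrac\pi2+5=f(\tfrac\pi2),$$

there is a point $p\in(0,\pi/2)$ with $f(p)=f(M)+2\pi$. The point $q=M+2\pi$ satisfies the same equation, and $p<M<q$.

Let $\theta(0)=M$. Let $\theta'(0)$ be independent of the noises and take the values $p$ and $q$, with probabilities chosen to make its mean $M$. Drive both signals by the same process noise. Then $\theta'(1)=\theta(1)+2\pi$, and by induction $\theta'(t)=\theta(t)+2\pi$ for all $t\ge1$. With the same observation noise, a sensor with parameters $(\alpha,\beta)$ monitoring $\theta$ and one with parameters $(\alpha,\beta-2\pi\alpha)$ monitoring $\theta'$ report identical values at every $t\ge1$.

Hence [3, Proposition 1] cannot be read as asserting the stronger property for general $f$. Its proof takes the predicted mean of the first observation to be $\alpha f(\mathbf M(0))+\boldsymbol\beta$. This is exact for affine $f$, whereas in the example $\mathbb E f(\theta'(0))=f(M)+2\pi$.

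The next result shows that, for observation noise such as Gaussian noise, a translation of this kind is the only possible ambiguity.

**Proposition 3.** *Consider two models of the form (1) and (2), with parameters $(\alpha,\boldsymbol\beta)$ and $(\alpha',\boldsymbol\beta')$ and arbitrary initial distributions. Suppose that in both, $s(t)=s(t+1)=k$ for some $t\ge1$. Suppose they share $f$, $\mathbf Q(t+1)$, and the distributions of $\mathbf w(t)$ and $\mathbf w(t+1)$, whose characteristic functions have no zeros. If $(\mathbf y(t),\mathbf y(t+1))$ has the same distribution in both models, then $\alpha=\alpha'$, and $\mathbf c=(\boldsymbol\beta-\boldsymbol\beta')/\alpha'$ satisfies*

$$f(\mathbf x+\mathbf c)=f(\mathbf x)+\mathbf c\tag{6}$$

*for almost every $\mathbf x$ under the distribution of $\boldsymbol\theta(t)$.*

*Proof:* Let $\rho=\alpha/\alpha'$. Dividing the joint characteristic function of the two observations by that of the two observation noises gives

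$$\big(\boldsymbol\theta'(t),\boldsymbol\theta'(t+1)\big)\overset d=\big(\rho\boldsymbol\theta(t)+\mathbf c,\ \rho\boldsymbol\theta(t+1)+\mathbf c\big).$$

On each side, condition on the first component being $\rho\mathbf x+\mathbf c$. By (2), the second component on the left has mean $f(\rho\mathbf x+\mathbf c)$ and covariance $\mathbf Q(t+1)$. On the right, it has mean $\rho f(\mathbf x)+\mathbf c$ and covariance $\rho^2\mathbf Q(t+1)$. The conditional distributions agree for almost every $\mathbf x$. Equating covariances gives $\rho=1$, and equating means gives (6). ∎

If, in addition, $f$ is continuous and $\boldsymbol\epsilon(t)$ has support $\mathbb R^d$, then $\boldsymbol\theta(t)$ also has support $\mathbb R^d$, and (6) holds for every $\mathbf x$. In this case, the offset is identifiable with no knowledge of the initial state whenever $f$ commutes with no nonzero translation.

## IV. CONCLUSION

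We have proved the identifiability result of [3] from the characteristic function of one observation. When only the mean of the initial state is fixed, two consecutive samples of one signal determine both parameters for affine dynamics. For nonlinear dynamics, they determine the gain if the observation noise has a known characteristic function without zeros, but they need not determine the offset.

A natural next question is how much of Proposition 3 survives when the observation noise distribution is also unknown. The methods of [6] may be useful there.
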